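# Conservative Losses Keep Fully Grown Decision Trees from Memorizing Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy decision trees trained on noisy labels with a conservative loss. Wilton and Ye (2024) determined when such a tree stops splitting at a given node. We strengthen this local criterion to a guarantee for the whole tree, grown without a depth limit, minimum leaf size or pruning. First, for any number of classes and any tie-free noisy distribution with a density, the tree almost surely has $o(n)$ leaves on $n$ examples, its generalization gap vanishes, and it is asymptotically as accurate as its best pruning. Second, for arbitrary distributions and noise rates below $1/2$, we give a finite-sample comparison with every pruning, up to a constant factor. Finally, we show that the condition on ties cannot be dropped, and that no other symmetric binary impurity has these properties at all noise rates.

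## Introduction

A decision tree grown with the Gini or entropy impurity fits every training label when the features are continuous, including every wrong label. The usual remedies are pruning and explicit limits on growth, both of which require tuning.

Wilton and Ye (2024) proposed that the loss function can do this job. Their main results state that every *conservative* loss induces the misclassification impurity, and that a node then stops exactly when its majority classes remain majority classes on both sides of every split.

This criterion does not say whether growth stops soon enough. One mislabeled example at the edge of a node keeps the node splitting, however large it is. Each split exposes new edges, and nothing in the criterion prevents this from continuing until the noise is memorized. For example, on a line labeled $1,1,2,2,\dots,1,1,2$, it is always greedily optimal to cut off the first two examples, which gives about $n/2$ leaves.

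We show that, under random label noise, memorization can occur only where two classes are tied in a precise sense. The paper makes three contributions.

- We bound the size, the generalization gap and the benefit of pruning for the fully grown conservative tree in terms of the tied region. All three bounds vanish for broad families of problems, including every measurable target in the plane under uniform noise.
- We give a distribution-free, finite-sample bound on the clean error of the tree in terms of the clean error of any of its prunings.
- We find, for each symmetric binary impurity, a noise rate above which it must overfit. We also show that conservative trees can have linear size when there are ties.

The next two sections review earlier work and fix notation. The guarantees come next, followed by their limits. Proofs are in the appendices.

## Related Work

The closest work is Wilton and Ye (2024). Besides the impurity formula and stopping criterion (their Theorems 2 and 5), they bound the probability that noise changes the majority class of a fixed set of examples (their Theorem 4). Ghosh, Manwani and Sastry (2017) show that several binary split criteria tolerate uniform noise, provided that every node holds many examples. Both analyses treat one node at a time. We prove that most examples end up in large leaves, and we account for the dependence of those leaves on the noise.

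Breiman et al. (1984) observed that the misclassification impurity can stop too early, and Sztukiewicz, Good and Dubrawski (2024) raise the same objection to symmetric losses. Our results concern overfitting and do not rule out such underfitting. They use only the impurity, so they also cover the other losses that induce it (Duchi, Khosravi and Ruan 2018; Tan and Zhang 2020).

Other guarantees for whole trees control complexity explicitly. Blanc et al. (2022) prove tolerance to small adversarial noise, given a size budget and a weak learning assumption. Gey (2012) analyzes penalized pruning, and Xu, Ghosh and Tan (2026) analyze optimal trees of controlled size. Xu, Cai and Tan (2026) analyze regression trees whose stopping threshold lies above the sampling fluctuations. Our threshold is zero, so splits caused purely by noise do occur and must be counted. We know of no earlier sublinear size bound in this setting.

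Our proofs borrow uniform convergence over data-dependent partitions (Lugosi and Nobel 1996), heavy paths (Sleator and Tarjan 1983), and the use of the Gini impurity as a potential (Kearns and Mansour 1999).

## Preliminaries

**Learning With Noisy Labels.** An example has an input $x\in[0,1]^d$, a clean label $y\in[K]=\{1,\dots,K\}$ and an observed label $\tilde y\in[K]$. The learner sees $(x,\tilde y)$ for the first $n$ examples of an i.i.d. sequence. Write
$$P(A)=\Pr(x\in A),\qquad P_k(A)=\Pr(x\in A,\ \tilde y=k),$$
and let $\hat P,\hat P_k$ be the empirical versions. The clean error of a classifier $T$ is $R(T)=\Pr(T(x)\ne y)$, its noisy error is $\tilde R(T)=\Pr(T(x)\neq\tilde y)$, and its training error is $\hat R(T)$.

Uniform noise of rate $\eta$ replaces $y$, with probability $\eta$, by a uniformly chosen other class. In that case
$$\tilde R(T)=\eta+\Big(1-\frac{K\eta}{K-1}\Big)R(T).\tag{1}$$

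**Assumption 1.** The input has a density $f$, and for some $\eta_0>0$ we have $\pi_k(x):=\Pr(\tilde y=k\mid x)\ge\eta_0$ for all $k$ and $x$.

This allows uniform, class-conditional and instance-dependent noise. We fix Borel versions of these functions and put $f_k=f\pi_k$.

**Decision Tree Learning.** A *half-space* is a set $\{x_a\le t\}$ or $\{x_a>t\}$ with $t\in\mathbb R$. A split cuts a node by a half-space, so nodes are boxes. A loss $\ell$ induces the concave impurity $I(p)=\inf_{\hat y}\sum_kp_k\ell(\hat y,k)$, which we assume is finite.

The *fully grown* tree makes, at each node, a split with the largest reduction in weighted impurity, provided this reduction is positive. Each node is labeled with a majority class. Ties and the placement of thresholds between examples may be resolved arbitrarily. We write $|T|$ for the number of leaves. A *pruning* $T'\preceq T$ is obtained by turning some nodes into leaves.

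A loss on the probability simplex is *conservative* if, for some $C>0$, it satisfies $0\le\ell\le C$, $\sum_k\ell(\hat y,k)\ge C(K-1)$ and $\ell(e_k,k)=0$, where $e_k$ is the $k$th vertex. Then $I(p)=C(1-\|p\|_\infty)$ (Wilton and Ye 2024, Theorem 2). We call the resulting fully grown tree a *conservative tree*.

Each split of a conservative tree minimizes the training error and strictly reduces it. Suppose $v$ is split into $u$ and $u'$ with labels $j$ and $k$. Then $j\ne k$, and for every class $i$ and half-space $H$,
$$(\hat P_i-\hat P_k)(v\cap H)\le(\hat P_j-\hat P_k)(u).\tag{2}$$
This follows by comparing with the rule that predicts $i$ on $v\cap H$ and $k$ on $v\setminus H$.

We measure sampling error by
$$\Delta_n(N)=\sup_{|T|\le N}\ \sum_{B\text{ leaf of }T}\ \sum_k|\hat P_k(B)-P_k(B)|,$$
where the supremum is over all trees. In particular, $|\hat R(T)-\tilde R(T)|\le\Delta_n(|T|)$. The next lemma is a routine counting bound, for which we claim no novelty.

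**Lemma 1.** *For every distribution,*
$$\Pr(\Delta_n(N)>\epsilon)\le8(2^{K+2}d)^N\binom{n+N}{N}e^{-n\epsilon^2/128}.$$
*Almost surely, $\Delta_n(N_n)\to0$ for every sequence $N_n=o(n)$.*

## Early Stopping of the Whole Tree

We begin by describing the places where growth may fail to stop.

**Definition 1.** A *slice* is a set $S=B\times\{z\}$, where $J\subsetneq[d]$, $B\subseteq[0,1]^J$ is a closed box with sides of positive length, and $z$ fixes the other features. Integrals over $S$ use Lebesgue measure on $B$. When $J=\emptyset$, the slice is a point and integration means evaluation.

A slice is *tied* if $0<\int_Sf<\infty$ and there are classes $j\ne k$ such that
$$\int_{S\cap H}f_j=\int_{S\cap H}f_k=\max_i\int_{S\cap H}f_i\quad\text{for every half-space }H.$$
A distribution is *tie-free* if all tied slices lie in a set of probability zero.

A tied slice thus satisfies the stopping criterion of Wilton and Ye with two majority classes at once. Our main theorem shows that these slices are the only obstruction.

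**Theorem 1.** *Suppose Assumption 1 holds, and let $E$ be a Borel set containing all tied slices. Almost surely, every sequence of conservative trees $T_n$ satisfies*

*(a)* $\displaystyle\limsup_n|T_n|/n\le P(E)$,

*(b)* $\displaystyle\limsup_n|\tilde R(T_n)-\hat R(T_n)|\le P(E)$,

*(c)* $\displaystyle\limsup_n\Big(\tilde R(T_n)-\min_{T'\preceq T_n}\tilde R(T')\Big)\le2\int_E\big(\max_kf_k-\min_kf_k\big)$.

*For a tie-free distribution, all three quantities tend to zero.*

The pruning in (c) may be chosen with full knowledge of the distribution. No smoothness, margin or weak learning condition is needed.

The proof counts how often an example falls in the smaller child of a split. The part of the tree where this count is bounded has $o(n)$ leaves, because random runs of equal labels block long sequences of small cuts. Most examples with a large count lie in a node that is nearly tied, and a compactness argument places those nodes in $E$.

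For uniform noise, the theorem gives guarantees on the clean distribution. Let $r(v)$ be the clean error incurred on $v$ by the decision taken there, minus the least clean error on $v$ of any rule with at most one split. The decision is the split with the labels of its children, or the label of $v$ if it is a leaf.

**Corollary 1.** *Suppose the input has a density, the noise is uniform with $0<\eta<(K-1)/K$, and the distribution is tie-free. Almost surely,*

*(a)* $R(T_n)-\min_{T'\preceq T_n}R(T')\to0$,

*(b)* $\sum_{v\in\mathcal A}r(v)\to0$, *uniformly over all families $\mathcal A$ of disjoint nodes of $T_n$.*

*If $K=2$ and $d\le2$, part (a) holds even when there are ties.*

Part (b) covers splits, stopping decisions and leaf labels at all depths, without assuming that nodes are large.

Tie-freeness is often easy to check. Consider the condition
$$P(\pi_j=\pi_k\ge1/K)=0\quad\text{for all }j\ne k.\tag{3}$$
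It holds whenever $y$ is a function of $x$ and the noise is uniform with $\eta<(K-1)/K$.

**Proposition 1.** *A distribution with a density is tie-free in each of the following cases.*

*(a) Condition (3) holds and $d\le2$.*

*(b) Condition (3) holds, and for each $j\neq k$ there is a score $\sum_as_a(x_a)$, with $P$-integrable terms, that has the sign of $\pi_j-\pi_k$ at almost every point where $\pi_j\ne\pi_k$.*

*(c) Condition (3) holds, $f$ is continuous and positive, and $(\pi_k)_k$ is constant on the leaves of a finite tree in which no feature–threshold pair is repeated.*

*(d) The clean class densities are restrictions of $C^\infty$ functions, and the noise is class-conditional with a transition matrix outside a Lebesgue-null set that depends on those densities.*

Case (b) includes linear classifiers and additive softmax models under uniform noise, in any dimension and with any input density.

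Our second result gives up a constant factor, but it holds for every $n$ and allows ties and discrete features.

**Theorem 2.** *For any distribution with $\Pr(\tilde y\ne y\mid x,y)\le\eta<1/2$, every conservative tree $T_n$ and every $T'\preceq T_n$ satisfy*
$$R(T_n)\le\frac{2-2\eta}{1-2\eta}\,R(T')+\frac{\Delta_n((2d+1)|T'|)}{1-2\eta}.$$
*For $K=2$ and uniform noise of rate $\eta$, the coefficient of $R(T')$ can be replaced by $2$.*

By Lemma 1 and a union bound, with probability at least $1-\delta$, every pruning has
$$\Delta_n((2d+1)|T'|)=O\Bigg(\sqrt{\frac{d|T'|(K+\log(dn))+\log(1/\delta)}{n}}\Bigg).$$
So once the algorithm has found a small accurate tree, further growth cannot ruin it.

## Limits of Early Stopping

Both the choice of impurity and the term $P(E)$ matter. For $K=2$, regard $I$ as a function on $[0,1]$ and let
$$\tau=\sup\{t: I\text{ is affine on }[0,t]\}.$$
If $I(p)=I(1-p)$, then $\tau<1/2$ unless $I(p)=I(0)+C\min(p,1-p)$ for some $C\ge0$.

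**Theorem 3.** *Suppose Assumption 1 holds and $T_n$ is fully grown.*

*(a) If $I$ is strictly concave, then $\tilde R(T_n)-\hat R(T_n)\ge(K-1)\eta_0$, and $\liminf_n|T_n|/n>0$ almost surely.*

*(b) If $K=2$, $I(p)=I(1-p)$, and the noise is uniform with $\tau<\eta<1/2$, then $\tilde R(T_n)-\hat R(T_n)\ge\eta-\tau$, and $\liminf_n|T_n|/n>0$ almost surely.*

*(c) Let $d=1$, and let $\tilde y$ be uniform on $[K]$ and independent of $x$. If $K$ is large enough, conservative trees satisfy $\liminf_n\mathbb E|T_n|/n>0$ and $\liminf_n\mathbb E[\tilde R(T_n)-\hat R(T_n)]>0$.*

Part (a) is essentially Theorem 5(b) of Wilton and Ye and is stated for comparison. By part (b), the misclassification impurity is, up to scale and an additive constant, the only nonconstant symmetric binary impurity that satisfies Theorem 1.

Part (b) also applies to their negative exponential loss, whose impurity is $\min\{p,1-p,\lambda\sqrt{p(1-p)}\}$ with $0<\lambda\le1$. Here $\tau=\lambda^2/(1+\lambda^2)$, so a vanishing generalization gap requires $\lambda\ge\sqrt{\eta/(1-\eta)}$.

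## Conclusions

Away from tied slices, the stopping rule built into a conservative loss is enough to prevent memorization of label noise, and pruning gives no asymptotic benefit. This is not a consistency result, since the tree may still underfit. Theorem 1 also gives no rate. Finding rates under regularity assumptions, and deciding which kinds of ties cause linear growth, are left open.

## A. Proof of Lemma 1

Fix $n$ inputs. Their assignment to leaves is determined by the shape of the tree, the feature at each internal node, and the number of inputs in each leaf. Indeed, these data determine how many inputs go left at each node, and hence which ones. Trees with at most $N$ leaves therefore give at most $(4d)^N\binom{n+N}{N}$ assignments.

Each tree gives at most $2^{KN}$ unions of sets of the form leaf $\times$ class, and $\Delta_n(N)$ is twice the largest deviation over all such unions. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi 1996, Theorem 12.5) bounds the probability of a deviation above $t$ by $8s(n)e^{-nt^2/32}$, where $s(n)$ is the shatter coefficient. This gives the first claim.

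For $N=\lfloor\sigma n\rfloor$ with small $\sigma$, the prefactor is $\exp(O(\sigma\log(1/\sigma))n)$. So for each $\epsilon>0$ the bound is summable for some $\sigma>0$. The Borel–Cantelli lemma gives the second claim. ∎

## B. Proof of Theorem 1

We use four lemmas. Assumption 1 is in force, so almost surely no two examples share a feature value. Put $\psi(t)=\sup\{P(A):\operatorname{vol}A\le t\}$, which tends to $0$ as $t\to0$.

### Repeated cuts from one side

For a word $w\in[K]^m$, let $D_{jk}(s,t)$ be the number of $j$'s minus the number of $k$'s among $w_{s+1},\dots,w_t$. A pair $0\le s<t\le m$ is a *$k$-step* if, for some $j\ne k$,
$$D_{jk}(s,t)\ge D_{ik}(s,t')\quad\text{for all }i\in[K]\text{ and }s\le t'\le m.\tag{4}$$
In particular, the right side of (4) is then at most $t-s$.

A *chain* is a sequence $t_0<\dots<t_r$ in which each consecutive pair is a $k$-step for some $k$. Let $c(w)$ be the largest number of steps in a chain. Let $\epsilon_m$ be the supremum of $\mathbb Ec(w)/m$ over random words with independent letters, each of which takes every value with probability at least $\eta_0$.

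An *$m$-blocking* of a tree selects some leaves and sorts the examples of each by one feature, in either direction. It then divides each list into consecutive blocks of $m$ examples and a shorter remainder. The observed labels of a block form a word.

**Lemma 2.** *We have $\epsilon_m\to0$. Moreover, almost surely, for every $m$ and every sequence of $m$-blockings of trees with $o(n)$ leaves,*
$$\limsup_n\frac1n\sum_{\text{blocks }w}c(w)\le\epsilon_m.$$

*Proof.* Fix integers $M,L\ge1$ and put $z=\lceil\sqrt L\rceil$. Call a step *short* if $t-s\le M$. A chain has at most $m/M$ other steps. Consider the windows $[a,a+L]\subseteq[0,m]$ with $a$ a multiple of $L$. At most $m/L+L$ steps of a chain lie in no window, and the steps inside one window form a chain.

If $[a,a+L]$ contains a $k$-step, then $D_{ik}(a,m)\le2L$ for every $i$. If it also contains a $k'$-step with $k'\ne k$, it follows that $|D_{kk'}(a,m)|\le2L$. Now $D_{kk'}(a,m)$ is a sum of $m-a$ independent variables in $[-1,1]$, each with variance at least $2\eta_0$. By the Berry–Esseen theorem, this event has probability $O(L/\sqrt{\eta_0(m-a)})$. Such windows therefore contribute $o(m)$ steps in expectation.

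In every other window, all steps have the same $k$. Fix $k$ and a position $e$ in the window. Call $s\le e$ *high* if $D_{ik}(s,t)\le M$ for all $i$ and all $t\in[s,e]$. Call $s\ge M+1$ *marked* if $w_{s-M}=\dots=w_s=k$.

Suppose $s$ is high and marked, and put $b=s-M-1$. Then $D_{jk}(b,t)<0$ for all $j\neq k$ and $b<t\le e$. No $k$-step $(s',t')$ can have $s'\le b<t'\le e$, since then $D_{jk}(s',t')<D_{jk}(s',b)$, contradicting (4). Hence, if a chain of $k$-steps runs from $t_0$ to $e$, no high position in $[t_0+M+1,e]$ is marked.

Read the word backwards. Put $s_1=e$, and let $s_{l+1}$ be the largest high position not exceeding $s_l-M-1$. The start of each short step in the chain is high. So if the chain has at least $(M+1)(z+1)$ short steps, there are at least $(M+1)z$ high positions in $[t_0+M+1,e]$. Then $s_1,\dots,s_z$ all lie in this range and are unmarked.

The event that $s_l=s$ and $s_1,\dots,s_{l-1}$ are unmarked depends only on $w_{s+1},\dots,w_e$. Given this event, a position $s\ge M+1$ is marked with probability at least $\eta_0^{M+1}$. Such a chain therefore exists with probability at most $(1-\eta_0^{M+1})^z$. A window holds at most $L$ steps, so a union bound over $k$ and $e$ gives
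$$\limsup_m\epsilon_m\le\frac1M+\frac{1+(M+1)(z+1)}L+K(L+1)(1-\eta_0^{M+1})^z.$$
Letting $L\to\infty$ and then $M\to\infty$ proves the first claim.

For the second claim, condition on the inputs. For a fixed blocking, the sum consists of at most $n/m$ independent variables in $[0,m]$ and has mean at most $\epsilon_mn$. By Hoeffding's inequality, it exceeds $(\epsilon_m+\alpha)n$ with probability at most $e^{-2\alpha^2n/m}$. Trees with at most $N$ leaves have at most $(4d)^N\binom{n+N}N(2d+1)^N$ blockings. Conclude as in Appendix A, for every $m$ and every rational $\alpha>0$. ∎

From now on we work on the probability-one event of Lemmas 1 and 2. The remaining arguments are deterministic.

### Bounded levels have few leaves

At each split, call the child with fewer examples *light* and the other *heavy*, breaking ties arbitrarily. The *level* of a node is the number of light nodes on its path from the root, including itself. A node of level at least $g$ has empirical mass at most $2^{-g}$.

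Let $\mathcal V_g$ be the set of light nodes of level $g$, with $\mathcal V_0$ consisting of the root. These nodes are disjoint. Their union $V_g$ decreases with $g$. Let $T_n^{(g)}$ be the pruning that turns the nodes of $\mathcal V_g$ into leaves.

**Lemma 3.** *For each fixed $g$, $|T_n^{(g)}|=o(n)$.*

*Proof.* The case $g=0$ is trivial. Assume the claim for $g$. The tree $T_n^{(g+1)}$ adds the splits along the path of heavy children below each $v\in\mathcal V_g$. We count these splits, viewing each as removing its light child from the current box. Fix integers $m$ and $q$.

*Phases.* Divide each side of $v$ into $q$ equal parts. Each split on the path removes an interval from one side of the current box. At most $d(q-1)$ splits remove a division point, so there are $o(n)$ such splits over all $v$. The other splits on the path form at most $dq$ runs, which we call phases.

Suppose a phase shrinks a box $A$ to a box $A'$. Each face moves by at most $1/q$ of the corresponding side of $v$. The faces of $A'$ cut $A$ into at most $3^d$ boxes: $A'$ itself, the *slabs*, which lie outside $A'$ in exactly one feature, and the *corners*, which lie outside it in at least two. The corners have total volume at most $\binom d2(2/q)^2\operatorname{vol}v$. Over all phases and all $v$, their volume is at most $2d^3/q$.

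Replacing every phase by this partition gives a tree $T^*$ that has all slabs and corners as leaves, with
$$|T^*|\le(1+dq+dq3^d)|T_n^{(g)}|=o(n).$$
By Lemma 1, the number $Q_n$ of examples in corners is at most $n\psi(2d^3/q)+o(n)$.

*Blocks.* Each slab belongs to one face of $A'$. Its examples are removed only by splits at that face, from the outside inwards. Sort them in this order to obtain an $m$-blocking of $T^*$.

Call a block *spoiled* if a corner example of the same phase lies between its first and last examples in the sorting feature. Each corner example spoils at most $d$ blocks.

At most $Q_n$ splits remove a corner example. At most $dmQ_n+m|T^*|$ remove an example of a spoiled block or a remainder. At most $n/m$ remove examples from two different blocks. Every other split in a phase removes only examples from a single unspoiled block.

Fix such a block, with word $w$. Suppose a split at a node $v'$ removes exactly its examples $s+1,\dots,t$. All later examples of the block are still in $v'$. Any other example of $v'$ within the range of the block would be a corner example, and there is none. So for every $t'\in[s,m]$, the examples $s+1,\dots,t'$ are exactly the examples of $v'$ in some half-space. By (2), $(s,t)$ is a $k$-step, where $k$ is the label of the heavy child.

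Any split at the same face between two such splits also removes only examples of this block. These steps therefore form a chain, and there are at most $c(w)$ of them. Lemma 2 now gives
$$\limsup_n\frac{|T_n^{(g+1)}|}n\le(1+dm)\,\psi(2d^3/q)+\frac1m+\epsilon_m.$$
Let $q\to\infty$ and then $m\to\infty$. ∎

### Nearly tied boxes lie in $E$

For a box $B$, define
$$\theta(B)=\min_{j\ne k}\ \max_{l\in\{j,k\}}\ \max_i\ \sup_H\ (P_i-P_l)(B\cap H).$$
Define $\hat\theta(B)$ in the same way from the empirical measures. Both are nonnegative.

**Lemma 4.** *For every $\epsilon>0$ there is $\delta>0$ such that every finite family $\mathcal F$ of disjoint boxes with $\max_{B\in\mathcal F}P(B)\le\delta$ and $\sum_{B\in\mathcal F}\theta(B)\le\delta$ satisfies $P(\bigcup\mathcal F\setminus E)\le\epsilon$.*

*Proof.* Choose continuous functions $h_{k,r}$ with $\sum_k\|f_k-h_{k,r}\|_1\le4^{-r}$, and put
$$\Phi=\sum_{r\ge1}2^r\sum_k|f_k-h_{k,r}|.$$
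Then $\int\Phi\le1$. Call a box $B$ *$(C,\alpha)$-regular* if
$$0<\operatorname{vol}B\le\alpha,\quad\theta(B)\le\alpha\operatorname{vol}B,\quad P(B)\ge\frac{\operatorname{vol}B}C,\quad\int_B\Phi\le C\operatorname{vol}B.$$
Let $G_{C,\alpha}$ be the union of the interiors of these boxes. It is open and shrinks as $\alpha$ decreases. We claim that almost every $x\in\bigcap_\alpha G_{C,\alpha}$ lies in $E$.

By Fubini's theorem, we may assume that $\Phi$ is integrable on every slice through $x$. Take $(C,1/\nu)$-regular boxes $B_\nu\ni x$. Along a subsequence, their endpoints converge and the pair $j,k$ attaining $\theta(B_\nu)$ is fixed. The volumes tend to zero, so the limit is a slice $S\ni x$. Write $J$ for its free features and $|S|$ for its measure, which is $1$ if $S$ is a point.

Let $H$ be the whole cube or a half-space in a feature of $J$. For continuous $h$,
$$\frac1{\operatorname{vol}B_\nu}\int_{B_\nu\cap H}h\ \longrightarrow\ \frac1{|S|}\int_{S\cap H}h.$$
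Replacing $h=h_{i,r}$ by $f_i$ changes the left side by at most $C2^{-r}$ and the right side by at most $2^{-r}|S|^{-1}\int_S\Phi$. So the convergence also holds for each $f_i$.

It follows that $|S|/C\le\int_Sf<\infty$, and that $\int_{S\cap H}(f_i-f_l)\le0$ for all $i$ and $l\in\{j,k\}$. Every other half-space contains $S$ or misses it. Thus $S$ is tied, which proves the claim. Consequently $P(G_{C,\alpha}\setminus E)\to0$ as $\alpha\to0$.

Now take $\delta=\min(\alpha/C,\alpha^2)$. In $\mathcal F$:

- the boxes with $P(B)<\operatorname{vol}B/C$ have total probability at most $1/C$;
- those with $\int_B\Phi>C\operatorname{vol}B$ have total volume at most $1/C$;
- those with $\theta(B)>\alpha\operatorname{vol}B$ have total volume at most $\alpha$.

Every other box of positive volume is regular. Hence
$$P\Big(\bigcup\mathcal F\setminus E\Big)\le\frac1C+\psi\Big(\frac1C+\alpha\Big)+P(G_{C,\alpha}\setminus E).$$
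Choose $C$ large and then $\alpha$ small. ∎

### High levels are nearly tied

**Lemma 5.** $\lim_{g\to\infty}\limsup_nP(V_g\setminus E)=0$.

*Proof.* Let $p_v$ be the vector of class frequencies in a node $v$. For a child $u$ of $v$, put $\delta_u=\|p_u-p_v\|_2$. Summing over the two children of $v$ gives
$$\sum_u\hat P(u)\delta_u^2=\sum_u\hat P(u)\|p_u\|_2^2-\hat P(v)\|p_v\|_2^2.$$
This telescopes, so $\sum_u\hat P(u)\delta_u^2\le1$ over the whole tree.

Fix $g$ and put $\beta=g^{-1/3}$. For some $r\in\{g+1,\dots,2g\}$, the sum over $\mathcal V_r$ is at most $1/g$. The nodes $u\in\mathcal V_r$ with $\delta_u>\beta$ then have total empirical mass at most $\beta$.

Take any other $u\in\mathcal V_r$, with parent $v$ and sibling $u'$. Let $j$ and $k$ be the labels of $u$ and $u'$. Since $u$ is light, $\delta_{u'}\le\delta_u\le\beta$, so $\|p_u-p_{u'}\|_\infty\le2\beta$. The nonnegative numbers $p_{u,j}-p_{u,k}$ and $p_{u',k}-p_{u',j}$ therefore sum to at most $4\beta$. Applying (2) with the children in both orders gives
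$$\hat\theta(v)\le4\beta\hat P(v).$$

Let $\mathcal F$ consist of those parents $v$ that are maximal under inclusion. They are disjoint nodes of $T_n^{(2g)}$ of level at least $g$. Any choice of one half-space section from each of them is a set of leaves of a tree with at most $2|T_n^{(2g)}|$ leaves. By Lemmas 1 and 3,
$$\sum_{v\in\mathcal F}\theta(v)\le4\beta+o(1),\qquad\max_{v\in\mathcal F}P(v)\le2^{-g}+o(1),$$
and $P(V_r\setminus\bigcup\mathcal F)\le\beta+o(1)$.

Given $\epsilon>0$, Lemma 4 applies to $\mathcal F$ once $g$ and then $n$ are large. Since $V_{2g}\subseteq V_r$, we get $\limsup_nP(V_{2g}\setminus E)\le\epsilon+\beta$. The sets $V_g$ decrease, so the lemma follows. ∎

### Completing the proof

Fix $g$. By Lemmas 1 and 3, $\Delta_n(|T_n^{(g)}|)\to0$. In particular, $\hat P(V_g)=P(V_g)+o(1)$.

**(a)** Every leaf of $T_n$ contains an example, and is either a leaf of $T_n^{(g)}$ or a subset of $V_g$. Hence $|T_n|/n\le P(V_g)+o(1)$.

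**(b)** Outside $V_g$, the trees $T_n$ and $T_n^{(g)}$ agree, so the training and noisy errors incurred there differ by $o(1)$. Inside $V_g$, both lie between $0$ and $P(V_g)+o(1)$. The gap is therefore at most $P(V_g)+o(1)$.

**(c)** Put $\omega=\max_kf_k-\min_kf_k\le f$. Changing a classifier on $V_g$ changes its noisy error by at most $\int_{V_g}\omega$.

Given $T'\preceq T_n$, let $T''$ consist of the nodes common to $T'$ and $T_n^{(g)}$. It is a pruning of $T_n^{(g)}$, so $\hat R(T_n^{(g)})\le\hat R(T'')$. Outside $V_g$, $T_n$ agrees with $T_n^{(g)}$ and $T'$ agrees with $T''$. Therefore
$$\tilde R(T_n)\le\tilde R(T')+2\Delta_n(|T_n^{(g)}|)+2\int_{V_g}\omega.$$

Finally, $P(V_g)\le P(E)+P(V_g\setminus E)$ and $\int_{V_g}\omega\le\int_E\omega+P(V_g\setminus E)$. Let $n\to\infty$, then $g\to\infty$, and apply Lemma 5. ∎

## C. Proof of Corollary 1

Assumption 1 holds with $\eta_0=\eta/(K-1)$. Part (a) follows from Theorem 1(c) and (1).

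For (b), the decision at each $v\in\mathcal A$ has no more training error on $v$ than any competing rule with at most one split. The decisions can be represented together by a tree with at most $2|T_n|$ leaves, and so can any choice of competitors. Their total excess noisy error is thus at most $2\Delta_n(2|T_n|)$, which tends to zero. As in (1), this excess equals $1-K\eta/(K-1)$ times the excess clean error.

Now let $K=2$ and $d\le2$. Every tied slice is a point where $f_1=f_2$, or a segment on which $f_1=f_2$ almost everywhere. Let $E$ consist of $\{f_1=f_2\}$ and the endpoints of all axis-parallel segments of positive rational length on which $f_1=f_2$ almost everywhere. This Borel set contains all tied slices. By Lebesgue's differentiation theorem along lines, $f_1=f_2$ almost everywhere on $E$. The bound in Theorem 1(c) is then zero. ∎

## D. Proof of Proposition 1

Fix $J\subsetneq[d]$ and $j\ne k$. It suffices to show that, for almost every $z$, no slice $S=B\times\{z\}$ is tied by $j$ and $k$. On such a slice, the integral and all one-dimensional marginals of $f_j-f_k$ vanish.

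In cases (a)–(c) we show, for almost every $z$, that this forces $f_j=f_k$ almost everywhere on $S$. Since $\int_Sf_j\ge K^{-1}\int_Sf>0$, the set $\{\pi_j=\pi_k\ge1/K\}$ then has positive $f$-mass in $S$. By (3) and Fubini's theorem, this happens only for a null set of $z$.

**(a)** Here $|J|\le1$, so the claim is immediate.

**(b)** For almost every $z$, each $s_a(x_a)f(x)$ is integrable on $S$, and the sign condition holds almost everywhere on $S$. The vanishing marginals give
$$\int_S(f_j-f_k)\sum_as_a(x_a)=0.$$
The integrand is positive almost everywhere on $\{f_j\ne f_k\}$, which proves the claim.

**(c)** Suppose $\pi_j-\pi_k$ is not almost everywhere constant on $S$. Take a deepest node $v$ of the given tree such that it is not almost everywhere constant on $v\cap S$. Both children of $v$ meet $S$ in positive measure, and the function takes different constant values on these two sets.

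Let $x_a\le t$ be the split at $v$. No other node uses this split, and $f$ is continuous and positive. So the marginal of $f(\pi_j-\pi_k)$ in feature $a$ has different one-sided limits at $t$, and cannot vanish almost everywhere. Hence $\pi_j-\pi_k$ is almost everywhere constant on $S$. The constant is zero because $\int_S(f_j-f_k)=0$.

**(d)** Call a pair consisting of a noise matrix and a point $z$ *bad* if the integral and marginals of $f_j-f_k$ vanish on some slice $B\times\{z\}$ of positive $f$-mass. Bad pairs form a countable union of compact sets, as one sees by bounding the sides and the mass of the slice from below.

Fix $z$ and a noise matrix. Adding $t$ to column $j$ and subtracting it from column $k$ adds $2tf$ to $f_j-f_k$. Put $F(B)=\int_S(f_j-f_k)$ and $G(B)=\int_Sf$, which are smooth functions of the endpoints of $B$.

If the modified pair is bad, then $F+2tG$ and its gradient vanish at some $B$ with $G(B)>0$. So $-2t$ is a critical value of $F/G$. By Sard's theorem, these values form a null set. When $J=\emptyset$, there is at most one such value. By Fubini's theorem, almost every noise matrix has only a null set of bad $z$. ∎

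## E. Proof of Theorem 2

From each leaf $v$ of $T'$, descend in $T_n$ for as long as some child has the same label as $v$. Siblings have different labels, so this path is unique. If it ends at a leaf, call that leaf $b_v$. Otherwise put $b_v=\emptyset$.

Let $U=\bigcup_v(v\setminus b_v)$. The trees $T_n$ and $T'$ agree outside $U$. The set $U$ is a disjoint union of nodes whose labels differ from the prediction of $T'$. So $T'$ agrees with at most half of the observed labels in $U$.

Cutting $b_v$ out of $v$ takes at most $2d$ splits. With $\Delta=\Delta_n((2d+1)|T'|)$, we obtain
$$\Pr(x\in U,\ \tilde y=T'(x))-\Pr(x\in U,\ \tilde y\ne T'(x))\le\Delta.$$
Put $a=\Pr(x\in U,\ y=T'(x))$ and $b=\Pr(x\in U,\ y\ne T'(x))$. The left side is at least $(1-2\eta)a-b$. For binary uniform noise it equals $(1-2\eta)(a-b)$. Both claims follow from $R(T_n)\le R(T')+a$ and $b\le R(T')$. ∎

## F. Proof of Theorem 3

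**(a) and (b).** In a leaf with at least two examples, consider the split that isolates the example with the smallest first feature. It does not reduce the impurity. Equality in Jensen's inequality shows that $I$ is affine on the segment from a vertex of the simplex to the frequency vector of the leaf.

In (a), every leaf is therefore pure, while every classifier has noisy error at least $(K-1)\eta_0$. In (b), every leaf has minority frequency at most $\tau$, while $\tilde R(T_n)\ge\eta$ by (1). These facts give the bounds on the gap. By Lemma 1, no subsequence can have $|T_n|=o(n)$.

**(c).** Let $\rho_m$ be the probability that class $1$ is a majority class in every prefix of $m$ independent uniform labels. We first show that $\rho_m=O(m^{-2})$ for large $K$. This is a discrete analogue of the Brownian pursuit estimate of Kesten (1992).

Let $\xi_{i,r}$ be the count of class $i$ among the first $K4^r$ labels, minus $4^r$, divided by $2^r$. Then $\sum_i\xi_{i,r}=0$ and
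$$\xi_{i,r}=\tfrac12\xi_{i,r-1}+\zeta_{i,r},$$
where $\zeta_0=\xi_0$ and the vectors $\zeta_r$ are independent, with centered coordinates of variance at most $1$. As $r\to\infty$, $\zeta_r$ converges in law to $\sqrt{3/4}\,(G_i-\bar G)_i$, where the $G_i$ are independent standard normals with average $\bar G$.

Put $A=24$, $\epsilon=2^{-10}$ and $B=2A+2/\sqrt\epsilon$. Call $r$ *low* if $\max_i\xi_{i,r}<A$. Condition on the first $K4^{r-1}$ labels.

- If some $\xi_{i,r-1}>B$, then $r$ is low with probability at most $\epsilon$, by Chebyshev's inequality.
- Otherwise, at least $K/(B+1)$ classes have $\xi_{i,r-1}\ge-1$. Then $r$ can be low only if all of them have $\zeta_{i,r}\le A+1$. By the normal limit, this has probability at most $\epsilon$ when $K$ is large and $r\ge r_0(K)$.

Thus more than half of $1,\dots,h$ are low with probability at most $2^h\epsilon^{h/2-r_0}=O(16^{-h})$.

If this does not happen and class $1$ always leads, then $\sum_{r\in W}\xi_{1,r}\ge Ah/2$ for some $W\subseteq[h]$. For fixed $W$, this sum equals $\sum_{s=0}^hc_s\zeta_{1,s}$ with $0\le c_s\le2$. A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^{t(X-\mu)}\le e^{2\mu t^2}$ for $0\le t\le2$, so $\mathbb Ee^{c_s\zeta_{1,s}}\le e^8$. Markov's inequality and a union bound over $W$ give probability at most
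$$2^he^{8(h+1)-Ah/2}=O(16^{-h}).$$
Hence $\rho_{K4^h}=O(16^{-h})$. Since $\rho_m$ is nonincreasing, $\rho_m=O(m^{-2})$.

By Theorem 5(a) of Wilton and Ye, the label of a leaf is a majority class on both sides of every split. For $d=1$, it is thus a majority class in every prefix and every suffix of the leaf. A given run of $m$ consecutive examples has this property for some class with probability at most $K\rho_{\lfloor m/2\rfloor}^2$. The expected number of examples in leaves larger than $M$ is therefore at most
$$n\sum_{m>M}mK\rho_{\lfloor m/2\rfloor}^2,$$
which is at most $n/2$ for a large constant $M$. So $\mathbb E|T_n|\ge n/(2M)$.

Finally, $\tilde R(T_n)=1-1/K$. The root has training error at most $1-1/K$, and each split lowers it by at least $1/n$. Hence $\tilde R(T_n)-\hat R(T_n)\ge(|T_n|-1)/n$, which gives the second claim. ∎
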